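\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eK}{\mathbf{K}}
\newcommand{\eE}{\mathbf{E}}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\cd}{cd}

\begin{document}

\title{Finite-Valued Empirical Risks under Relative Entropy Regularization: Prescribed Oscillations and Tightness of the Sensitivity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical risk minimization with relative entropy regularization is studied for a fixed dataset on which the empirical risk takes $k\geq2$ finite values.
Every sequence of $k-1$ peak heights separated by $k-2$ lower, positive valley heights is shown to be the sequence of extreme values of the variance of the empirical risk, viewed as a function of the regularization factor, for some choice of the $k$ risk values and their reference weights. That choice is unique up to elementary symmetries. The same holds for the derivative of the expected empirical risk.
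This classification determines the limits of the sensitivity bound of Perlaza et al. Among problems with at most $k$ risk values, the one with equal peaks and equal valleys keeps the bound within a factor $\sqrt\eta$ of equality over the longest range of expected empirical risks. In units of the sub-Gaussianity parameter, this range is at most $(k-1)\Delta(\eta)$, where $\Delta(\eta)$ is given by complete elliptic integrals. For fixed $\eta\in(0,1)$, this value is attained up to $O(\sqrt{\log k})$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{mpirical} risk minimization with relative entropy regularization (ERM-RER) assigns to a dataset a Gibbs probability measure on the set of models. This measure is central to PAC-Bayesian and information-theoretic analyses of learning; see \cite{catoni,zhang,xu} and \cite{aminian}. Its dependence on the regularization factor was studied by Perlaza, Bisson, Esnaola, Jean-Marie, and Rini in \cite{perlaza}, and three of their findings motivate this work: $(i)$ the expected empirical risk is monotone in the regularization factor; $(ii)$ the variance of the empirical risk need not be monotone, as an example with two risk values and one peak shows; and $(iii)$ the supremum of the variance over all real inverse temperatures bounds the \emph{sensitivity}, which is the change of the expected empirical risk caused by leaving the Gibbs measure. This paper examines how much more can be said when the empirical risk takes finitely many values. That is the case for finite sets of models with finite losses, and for arbitrary sets of models under the zero-one loss.

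Earlier results on the shape of the variance concern few risk values. For three equally spaced values, its critical points are computed in \cite{atouani} in the course of finding optimal sub-Gaussian constants. The derivative of the expected empirical risk is the heat capacity of statistical physics. For three energy levels, conditions for two peaks of the heat capacity are explored numerically in \cite{souza}, where it is also remarked that three peaks call for four levels. The same quantity is used as a diagnostic for Bayesian models in \cite{plummer}. These works do not address which heights the peaks and valleys can have for general $k$, or whether those heights identify the system.

The first result answers both questions. With $k$ freely chosen risk values, any $k-1$ peaks and $k-2$ intermediate valleys can be prescribed, either for the variance or for the heat capacity. Together with the position of one peak, they determine the risk values up to a shift and the reference weights up to a common factor. Hence, the heights obey no inequality other than positivity and alternation. The second result identifies the problem on which the sensitivity bound of \cite{perlaza} stays nearly tight for the longest range: its variance has equal peaks and equal valleys. The third result is a lower bound on the number of risk values needed for near tightness over a given range, with a constant that is optimal as $k$ grows.

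The first result is modeled on the theorem of Davis \cite{davis}, according to which a real polynomial with only real critical points can be given arbitrary alternating critical values, in an essentially unique way. Extensions to linear Chebyshev systems appear in \cite{fitzgerald}. The families considered here are nonlinear, and the tools used to handle them have the following origins. Descartes systems are classical \cite{karlin}, and their reduction by division and differentiation is familiar from geometric design \cite{carnicer}. The alternation argument is that of nonlinear Chebyshev approximation \cite{braess}. Zeros of solutions to parabolic equations are counted with Sturm's theorem \cite{angenent}, and parabolic equations were used to control the sign of a third cumulant in \cite{ellis}.

Section~\ref{SecSetup} fixes the setting. Section~\ref{SecOsc} classifies the oscillations. Section~\ref{SecTight} solves the extremal problem for the sensitivity bound, and Section~\ref{SecLower} gives the lower bound. Section~\ref{SecEnd} concludes. The longer proofs are in the appendices.

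\section{ERM-RER with Finitely Many Risk Values}\label{SecSetup}

Let $\mathcal M$ be a set of models, let $f(\bth,x)$ be the label that the model $\bth$ assigns to the pattern $x$, and let $\ell$ be a nonnegative loss. A dataset $\z=((x_1,y_1),\ldots,(x_n,y_n))$ induces the empirical risk
\begin{equation}
\mathsf L_{\z}(\bth)=\frac1n\sum_{i=1}^n\ell(f(\bth,x_i),y_i),
\end{equation}
which is assumed measurable. Write $\mathsf R_{\z}(P)=\int\mathsf L_{\z}\,\mathrm dP$. Given a reference measure $Q$ and $\lambda>0$, the ERM-RER problem is to minimize $\mathsf R_{\z}(P)+\lambda D(P\|Q)$ over probability measures $P\ll Q$. Let $K(t)=\log\int e^{t\mathsf L_{\z}}\,\mathrm dQ$. If $K(-1/\lambda)$ is finite, the solution $P_\lambda$ satisfies \cite[Section~III]{perlaza}
\begin{equation}\label{EqGibbs}
\frac{\mathrm dP_\lambda}{\mathrm dQ}=\exp\big(t\,\mathsf L_{\z}-K(t)\big),\qquad t=-\frac1\lambda .
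\end{equation}
Under $P_\lambda$, the empirical risk has mean $K'(t)$ and variance $K''(t)$.

\subsection{Main Assumption}

\begin{definition}[Spectrum]
A spectrum with $k\geq2$ levels is a measure $\mu=\sum_{j=1}^kq_j\delta_{r_j}$ with real levels $r_1<\cdots<r_k$ and weights $q_j\in(0,+\infty)$. Two spectra are equivalent if they differ by a common translation of the levels and a common positive factor in the weights.
\end{definition}

Throughout, the image of $Q$ under $\mathsf L_{\z}$ is assumed to be a spectrum, called the spectrum of the problem. Finiteness of the weights is no restriction, since it is necessary for \eqref{EqGibbs} to be defined. Conversely, every spectrum with $r_1\geq0$ arises from a problem, for every $n$. It suffices to take $\mathcal M=\{r_1,\ldots,r_k\}$, $Q=\mu$, $f(\theta,x)=\theta$, $\ell(\hat y,y)=|\hat y-y|$, and all labels equal to zero.

\subsection{Notation}

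For a spectrum $\mu$, let $Z(t)=\sum_jq_je^{tr_j}$ and $K=\log Z$. Define
\begin{align}
F_0(t)&=K''(t), & t\in I_0&=\R,\\
F_2(t)&=t^2K''(t), & t\in I_2&=(-\infty,0).
\end{align}
At $t=-1/\lambda$, the value $F_0(t)$ is the variance of the empirical risk, and $F_2(t)=\frac{\mathrm d}{\mathrm d\lambda}\mathsf R_{\z}(P_\lambda)$. For $a\in\{0,2\}$, the function $F_a$ is positive and analytic on $I_a$, and tends to zero at both ends of $I_a$. It depends only on the equivalence class of $\mu$. A \emph{tilt} of $\mu$ replaces $q_j$ by $q_je^{br_j}$ for some $b\in\R$, and translates the argument of $F_0$.

The function $K'$ is an increasing bijection from $\R$ to $(r_1,r_k)$. The \emph{variance function} $V_\mu$ is defined on $[r_1,r_k]$ by
\begin{equation}\label{EqV}
V_\mu(K'(t))=K''(t),\qquad V_\mu(r_1)=V_\mu(r_k)=0.
\end{equation}
It is invariant under tilts. Finally, let
\begin{equation}
\mathcal H_\mu=\Big\{\frac1{Z(t)}\sum_{j=1}^k(u_j+v_jt)e^{tr_j}:u,v\in\R^k\Big\}.
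\end{equation}
This space has dimension $2k$ and contains $1$, $t$, and $K'$. Its elements are exactly the derivatives $\dot K$ of $K$ along smooth curves of $k$-level spectra through $\mu$, with $u_j=\dot q_j$ and $v_j=q_j\dot r_j$.

\section{Oscillations of the Variance and of the Expected Empirical Risk}\label{SecOsc}

Consider the differential operators
\begin{align}
T_0h&=K''\Big(\frac{h'}{K''}\Big)'=h''-\frac{F_0'}{F_0}h',\label{EqT0}\\
T_2h&=tK''\Big(\frac{(h/t)'}{K''}\Big)'=h''-\frac{F_2'}{F_2}\Big(h'-\frac ht\Big).\label{EqT2}
\end{align}
The next lemma controls every first-order perturbation of a spectrum.

\begin{lemma}\label{LemZeros}
Let $\mu$ have $k$ levels, let $a\in\{0,2\}$, and let $h\in\mathcal H_\mu$. Then $T_ah$ either vanishes identically or has at most $2k-3$ zeros in $I_a$, counted with multiplicity. In particular, $F_a'$ has at most $2k-3$ such zeros.
\end{lemma}
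\begin{IEEEproof}
See Appendix~\ref{AppZeros}.
\end{IEEEproof}

The count of the zeros of $F_a'$ is only an auxiliary step here, and no novelty is claimed for it. The subject of this section is the inverse problem. Let $N=2k-3$, and let
\begin{equation}
\mathcal A_N=\{c\in(0,+\infty)^N:c_1>c_2<c_3>\cdots<c_N\},
\end{equation}
with $\mathcal A_1=(0,+\infty)$.

\begin{theorem}\label{ThmMain}
Let $k\geq2$, $a\in\{0,2\}$, $\tau\in I_a$, and $c\in\mathcal A_N$. There is a spectrum with $k$ levels for which $F_a$ has exactly $N$ critical points $t_1<\cdots<t_N$ in $I_a$, and
\begin{equation}
t_N=\tau,\qquad F_a(t_i)=c_i\quad(1\leq i\leq N).
\end{equation}
Among spectra with at most $k$ levels, it is unique up to equivalence.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppMain}.
\end{IEEEproof}

When $\tau<0$, all the critical points correspond to regularization factors $\lambda_i=-1/t_i>0$. After a translation of its levels, the spectrum is that of an ERM-RER problem.

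The case $a=0$ extends \cite[Example~1]{perlaza} from one peak to every finite pattern of peaks and valleys. For instance, the heights of all the other extrema place no upper bound on a given peak. The case $a=2$ concerns the monotonicity of $\mathsf R_{\z}(P_\lambda)$ in \cite[Section~VI]{perlaza}. The slopes of this function at its successive inflection points can be any element of $\mathcal A_N$. Moreover, multiplying the levels by a positive constant only rescales the argument of $F_2$. Hence, for a $k$-level problem with $N$ inflection points, these $N$ slopes determine the normalized weights, and the levels up to an increasing affine map.

\section{Tightness of the Sensitivity Bound}\label{SecTight}

Under the main assumption, the sub-Gaussianity parameter $\beta$ of \cite[Section~VIII]{perlaza} satisfies $\beta^2=\sup_{t\in\R}K''(t)$. The sensitivity bound of \cite[Section~XI]{perlaza} states that, for probability measures $P\ll Q$,
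\begin{equation}\label{EqSens}
|\mathsf R_{\z}(P)-\mathsf R_{\z}(P_\lambda)|\leq\sqrt{2\beta^2D(P\|P_\lambda)}.
\end{equation}
If $\mathsf R_{\z}(P)=\mathsf R_{\z}(P_\gamma)$ for some $\gamma>0$, then \eqref{EqGibbs} gives $D(P\|P_\lambda)=D(P\|P_\gamma)+D(P_\gamma\|P_\lambda)$. Among deviations with this expected empirical risk, $P_\gamma$ therefore comes closest to equality in \eqref{EqSens}. This motivates the following definition.

\begin{definition}[Tightness and Span]\label{DefTight}
Let $\eta\in(0,1)$ and $0<\lambda_1<\lambda_2$. The bound \eqref{EqSens} is $\eta$-tight on $[\lambda_1,\lambda_2]$ if, for all $\lambda,\gamma$ in this interval,
\begin{equation}\label{EqTight}
|\mathsf R_{\z}(P_\gamma)-\mathsf R_{\z}(P_\lambda)|\geq\sqrt{2\eta\beta^2D(P_\gamma\|P_\lambda)}.
\end{equation}
The span of the interval is $\rho=(\mathsf R_{\z}(P_{\lambda_2})-\mathsf R_{\z}(P_{\lambda_1}))/\beta$.
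\end{definition}

\begin{lemma}\label{LemTight}
For a problem with spectrum $\mu$, the bound \eqref{EqSens} is $\eta$-tight on $[\lambda_1,\lambda_2]$ if and only if $V_\mu\geq\eta\beta^2$ on $[\mathsf R_{\z}(P_{\lambda_1}),\mathsf R_{\z}(P_{\lambda_2})]$.
\end{lemma}
\begin{IEEEproof}
Let $m=K'(-1/\lambda)$ and $\bar m=K'(-1/\gamma)$. From \eqref{EqGibbs},
\begin{equation*}
D(P_\gamma\|P_\lambda)=\int_{-1/\lambda}^{-1/\gamma}\!\big(\bar m-K'(t)\big)\mathrm dt=\int_m^{\bar m}\frac{\bar m-y}{V_\mu(y)}\,\mathrm dy.
\end{equation*}
If $V_\mu\geq\eta\beta^2$, this is at most $(\bar m-m)^2/(2\eta\beta^2)$, which is \eqref{EqTight}. The converse follows by letting $\bar m\to m$.
\end{IEEEproof}

\subsection{Comparison of Variance Functions}

By Lemma~\ref{LemTight}, the question is how long a variance function can remain in a horizontal strip. The following nonlinear counterpart of Lemma~\ref{LemZeros} is used to answer it.

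\begin{lemma}\label{LemCross}
Let $\mu$ and $\nu$ be spectra with no common level, and let $\mu$ have at most $k$ levels. Then $V_\mu-V_\nu$ has at most $2k-2$ distinct zeros in the intersection of their domains. If $\nu$ also has at most $k$ levels, there are at most $2k-3$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppCross}.
\end{IEEEproof}

For $\eta\in(0,1)$, let $\mu_{k,\eta}$ be a spectrum given by Theorem~\ref{ThmMain} with $a=0$ and
\begin{equation}
c=(1,\eta,1,\eta,\ldots,\eta,1).
\end{equation}
It is unique up to equivalence and tilts. The set on which its variance function is at least $\eta$ is a closed interval. Denote the length of this interval by $\rho_k(\eta)$.

\begin{lemma}\label{LemCompare}
Let $\mu$ have at most $k$ levels, and assume that $\eta\leq V_\mu\leq1$ on a closed interval of length $\rho$. Then $\rho\leq\rho_k(\eta)$. Equality implies that $\mu$ is equivalent to a tilt of $\mu_{k,\eta}$.
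\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{AppCompare}.
\end{IEEEproof}

\subsection{The Extremal Problem}

\begin{theorem}\label{ThmExtremal}
Let $k\geq2$ and $\eta\in(0,1)$. Over all ERM-RER problems whose spectrum has at most $k$ levels, and all intervals on which \eqref{EqSens} is $\eta$-tight, the maximum span is $\rho_k(\eta)$. The spectrum of any maximizer is $\mu_{k,\eta}$, up to equivalence, a tilt, and multiplication of the levels by a positive constant.
\end{theorem}
\begin{IEEEproof}
Divide the levels by $\beta$. The variance function is then at most one. By Lemma~\ref{LemTight}, it is at least $\eta$ on an interval whose length is the span. The upper bound and the equality case follow from Lemma~\ref{LemCompare}.

For $\mu_{k,\eta}$, it holds that $\beta=1$, and $\{t:K''(t)\geq\eta\}$ is a compact interval. A tilt moves this interval into $(-\infty,0)$, and a translation makes the levels nonnegative. By Lemma~\ref{LemTight}, the resulting problem attains the span $\rho_k(\eta)$.
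\end{IEEEproof}

\begin{example}\label{ExSmall}
For $k=2$, the levels are $\pm1$ and $V(m)=1-m^2$, so that $\rho_2(\eta)=2(1-\eta)^{1/2}$. For $k=3$, let $Z(t)=\omega+\cosh(dt)$, with
\begin{equation}
\omega=\frac2{1-\sqrt{1-\eta}},\qquad d=2\sqrt{1-\omega^{-2}}.
\end{equation}
With $C=\cosh(dt)$, the variance is $d^2(1+\omega C)/(\omega+C)^2$. It equals $\eta$ at $C=1$, rises to one at $C=\omega-2/\omega$, and returns to $\eta$ at $C=\omega^2-\omega-1$. At the last point, $|K'|=2\sqrt{1-2/\omega}$. Hence, $\rho_3(\eta)=4(1-\eta)^{1/4}$.
\end{example}

\section{A Lower Bound on the Number of Risk Values}\label{SecLower}

For $\kappa\in(0,1)$, let $\kappa'=\sqrt{1-\kappa^2}$, and let $\eK=\eK(\kappa)$ and $\eE=\eE(\kappa)$ be the complete elliptic integrals of the first and second kind. The standard formulas for their derivatives \cite[Section~19.4]{dlmf} give
\begin{equation}
\frac{\mathrm d}{\mathrm d\kappa}\,\frac{\kappa'^2\eK}{\eE}=\frac{(\eK-\eE)^2-\kappa^2\eK^2}{\kappa\eE^2}<0,
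\end{equation}
where the inequality follows from $0<\eK-\eE<\kappa^2\eK$. The ratio $\kappa'^2\eK/\eE$ thus decreases from one to zero, and the equations
\begin{equation}\label{EqDelta}
1-\eta=\frac{\kappa'^2\eK}{\eE},\qquad\Delta(\eta)=\frac{\pi}{\sqrt{\eK\eE}}
\end{equation}
define a smooth function $\Delta$ on $(0,1)$.

\begin{theorem}\label{ThmLower}
For each $\eta\in(0,1)$, there is a finite constant $C_\eta$ such that, for all $k\geq2$,
\begin{equation}\label{EqLower}
0\leq(k-1)\Delta(\eta)-\rho_k(\eta)\leq C_\eta\sqrt{\log k}.
\end{equation}
In particular, if \eqref{EqSens} is $\eta$-tight on an interval of span $\rho$ for a problem with $k$ levels, then
\begin{equation}\label{EqLevels}
k\geq1+\frac{\rho}{\Delta(\eta)},
\end{equation}
and $\Delta(\eta)$ cannot be replaced by a smaller constant.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{AppLower} for \eqref{EqLower}. The other claims follow from it and Theorem~\ref{ThmExtremal}.
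\end{IEEEproof}

The constant $\Delta(\eta)$ is the lattice spacing of the discrete Gaussian family whose variance oscillates between $\eta$ and one. The next corollary restates the bound in elementary terms.

\begin{corollary}\label{CorExp}
If \eqref{EqSens} is $\eta$-tight on an interval of span $\rho$ for a problem with at most $k$ levels, then
\begin{equation}\label{EqExp}
1-\eta\geq16\exp\Big(-\frac{2\pi^2(k-1)^2}{\rho^2}\Big).
\end{equation}
The constant $2\pi^2$ cannot be decreased, even if $16$ is replaced by another positive constant.
\end{corollary}
\begin{IEEEproof}
It holds that $\eK\geq\eE\geq1$ and $\eK\geq\log(4/\kappa')$ \cite[Section~19.9]{dlmf}. Hence,
\begin{equation*}
1-\eta\geq\kappa'^2\geq16e^{-2\eK\eE}=16e^{-2\pi^2/\Delta(\eta)^2},
\end{equation*}
and \eqref{EqExp} follows from \eqref{EqLevels}. Suppose that \eqref{EqExp} holds with positive constants $b_0$ and $b_1$ in place of $16$ and $2\pi^2$. Taking $\rho=\rho_k(\eta)$ and $k\to\infty$ gives $1-\eta\geq b_0e^{-b_1\eK\eE/\pi^2}$. As $\kappa\to1$, it holds that $\eE\to1$ and $\eK=\log(4/\kappa')+o(1)$, so that $\log(1-\eta)\sim-2\eK\eE$. Thus, $b_1\geq2\pi^2$.
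\end{IEEEproof}

Under the zero-one loss, the empirical risk takes at most $n+1$ values. Hence, \eqref{EqExp} holds with $k-1=n$ for every set of models, every dataset, and every finite reference measure under which the empirical risk is not almost everywhere constant.

\section{Conclusions and Final Remarks}\label{SecEnd}

For empirical risks with $k$ values, the $2k-3$ extreme values of the variance, or of the slope of the expected empirical risk, are free parameters subject only to positivity and alternation. When all of them are present, they identify the spectrum up to its symmetries. The pattern with equal peaks and equal valleys is the exact extremizer for the tightness of the sensitivity bound. As a consequence, finite sets of models can keep that bound within any fixed factor of equality over any prescribed span, and the least number of models required is asymptotic to $\rho/\Delta(\eta)$ as the span $\rho$ grows.

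The scope of these results has three limits. They concern a fixed dataset, and make no claim about the generalization error. The constructions choose the risk values freely, so for a loss with a prescribed range only the impossibility statements carry over. Finally, $\rho_k(\eta)$ is characterized for every $k$, but a closed form is given only for $k\leq3$.

\appendices

\section{Proof of Lemma~\ref{LemZeros}}\label{AppZeros}

It suffices to count zeros in an arbitrary nondegenerate compact interval $J\subset I_a$. Call a tuple $(f_1,\ldots,f_p)$ of analytic functions a \emph{Descartes system} if the Wronskian $W$ of each nonempty subtuple, taken in order, is positive on $J$.

\subsection{Reduction of Descartes Systems}

Let $(f_1,\ldots,f_p)$ be a Descartes system, and let $\alpha_1,\ldots,\alpha_p$ be positive. Set $S_i=\sum_{j>i}\alpha_jf_j$ for $0\leq i<p$, and $g_i=(S_i/S_0)'$ for $1\leq i<p$. For $i_1<\cdots<i_l$,
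\begin{align*}
&S_0^{\,l+1}\,W(g_{i_1},\ldots,g_{i_l})=W(S_0,S_{i_1},\ldots,S_{i_l})\\
&\qquad=W(S_0-S_{i_1},S_{i_1}-S_{i_2},\ldots,S_{i_l})>0.
\end{align*}
The inequality follows by multilinearity, since the last arguments are positive combinations of consecutive disjoint blocks of the $f_j$. Hence, $(g_1,\ldots,g_{p-1})$ is a Descartes system. Summation by parts gives, for all $y\in\R^p$,
\begin{equation}\label{EqAbel}
\Big(\frac{\sum_jy_j\alpha_jf_j}{S_0}\Big)'=\sum_{i=1}^{p-1}(y_{i+1}-y_i)g_i.
\end{equation}
By \eqref{EqAbel}, Rolle's theorem, and induction on $p$, a nonzero combination of a Descartes system of size $p$ has at most $p-1$ zeros in $J$, counted with multiplicity.

\subsection{Choice of a Basis}

Let $\mathcal E_0=\{Zh:h\in\mathcal H_\mu\}$ and $\mathcal E_2=\{Zh/t:h\in\mathcal H_\mu\}$. Each $\mathcal E_a$ has a basis $(f_1,\ldots,f_{2k})$ that is a Descartes system with $f_{2j-1}(t)=e^{tr_j}$, as shown next.

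For $a=2$, let $f_{2j}(t)=\int_{r_j}^{r_{j+1}}e^{ty}\,\mathrm dy$, with $r_{k+1}=+\infty$. These $k$ functions have the same span as the functions $e^{tr_j}/t$. Each Wronskian is an integral of Wronskians of exponentials with increasing exponents, which are positive by Vandermonde's formula.

For $a=0$, let $f_{2j}(t)=(t+M)e^{tr_j}$. In a Wronskian containing both $f_{2j-1}$ and $f_{2j}$, replace $f_{2j}$ by $te^{tr_j}$, which leaves it unchanged. If it contains $f_{2j}$ without $f_{2j-1}$, divide that column by $M$. As $M\to\infty$, the result converges uniformly on $J$ to an exponential times a confluent Vandermonde determinant $\prod_{i<j}(r_j-r_i)^{n_in_j}>0$, with $n_j\in\{0,1,2\}$. Thus, any large $M$ is suitable.

Choose $y_1<\cdots<y_{2k}$ with $y_{2j-1}=r_j$. In this basis, $Z$ has the coefficient vector $\alpha=(q_1,0,\ldots,q_k,0)$, and $Z'$ has the coefficient vector $y\alpha$, the product being entrywise. These vectors are independent because $k\geq2$. Let $\alpha^\epsilon=\alpha+\epsilon(1,\ldots,1)$. There are matrices $M_\epsilon$, tending to the identity as $\epsilon\to0^+$, such that
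\begin{equation*}
M_\epsilon\alpha^\epsilon=\alpha,\qquad M_\epsilon(y\alpha^\epsilon)=y\alpha.
\end{equation*}
Since $J$ is compact, the basis $(f_1,\ldots,f_{2k})M_\epsilon$ is a Descartes system for small $\epsilon>0$. In it, $Z$ has the positive coefficients $\alpha^\epsilon$, and $Z'$ has the coefficients $y\alpha^\epsilon$.

\subsection{The Count}

Apply the reduction to the new basis, with $S_0=Z$. The functions $(Y/Z)'$, with $Y\in\mathcal E_a$, lie in the span of a Descartes system of size $2k-1$. By \eqref{EqAbel}, the coefficients of $K''=(Z'/Z)'$ in this system are $y_{i+1}-y_i>0$. A second reduction, with $S_0=K''$, places the functions $((Y/Z)'/K'')'$ in the span of a Descartes system of size $2k-2$. By \eqref{EqT0} and \eqref{EqT2}, this proves the claim on $T_ah$.

Finally, $h(t)=t$ gives $T_0h=-F_0'/F_0$, and $h(t)=1$ gives $T_2h=F_2'/(tF_2)$. Neither function vanishes identically, since $F_a$ is not constant.

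\section{Proof of Theorem~\ref{ThmMain}}\label{AppMain}

Write $F=F_a=t^aK''$. By Lemma~\ref{LemZeros}, a spectrum with fewer than $k$ levels has fewer than $N$ critical points. Each equivalence class of $k$-level spectra has exactly one member with $K(-1)=K'(-1)=0$. For this member,
\begin{equation}\label{EqNorm}
Z(t)=\sum_{j=1}^kp_je^{(t+1)r_j},
\end{equation}
where $\sum_jp_j\delta_{r_j}$ is a probability measure with mean zero. These members form an analytic manifold $\mathcal P$ of dimension $2k-2=N+1$. A tangent vector at $\mu$ is identified with the function $h=\dot K\in\mathcal H_\mu$, which satisfies $h(-1)=h'(-1)=0$.

Let $\mathcal U\subset\mathcal P$ be the set on which $F'$ has $N$ distinct zeros $t_1<\cdots<t_N$ in $I_a$. By Lemma~\ref{LemZeros}, these zeros are simple and there are no others. Hence, $\mathcal U$ is open and each $t_i$ is smooth on it. Since $F$ is positive and vanishes at both ends of $I_a$, the $t_i$ are alternately maxima and minima, beginning with a maximum. The theorem asserts that
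\begin{equation}
\Phi:\mathcal U\to I_a\times\mathcal A_N,\quad\mu\mapsto(t_N,F(t_1),\ldots,F(t_N))
\end{equation}
is a bijection.

\subsection{The Map $\Phi$ Is a Local Diffeomorphism}

Let $h$ be a tangent vector in the kernel of $\mathrm d\Phi$. Since $F'(t_i)=0$, the derivative of $F(t_i)$ is $t_i^ah''(t_i)$. Thus, $h''(t_i)=0$ for all $i$. The derivative of $t_N$ is $-(t^ah'')'(t_N)/F''(t_N)$, so that $h'''(t_N)=0$.

Subtract from $h$ its tangent line at $t_N$, and call the result $g\in\mathcal H_\mu$. Then $g$ has a zero of order at least four at $t_N$. By \eqref{EqT0} and \eqref{EqT2}, $T_ag$ vanishes at every $t_i$, and to order at least two at $t_N$. These are $N+1$ zeros, so Lemma~\ref{LemZeros} gives $T_ag\equiv0$. This is a regular linear differential equation of second order on $I_a$, with $g(t_N)=g'(t_N)=0$. Hence, $g\equiv0$. It follows that $h$ is affine, and then $h\equiv0$. The two manifolds have equal dimension, so $\mathrm d\Phi$ is invertible.

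\subsection{Compactness}\label{AppCompact}

Let $\mu_l\in\mathcal U$ be a sequence with $\Phi(\mu_l)\to(\tau,c)\in I_a\times(0,+\infty)^N$. The claim is that, along a subsequence, $\mu_l$ converges to some $\mu\in\mathcal P$ and each $t_i(\mu_l)$ converges to some $t_i^\star\in I_a$. Moreover, $t_1^\star\leq\cdots\leq t_N^\star$ list all the zeros of $F_\mu'$ with their multiplicities, and $F_\mu(t_i^\star)=c_i$.

The maximum of $F_{\mu_l}$ is one of its critical values. Hence, $0<K_l''(t)\leq C/t^a$ on $I_a$, with $C$ independent of $l$. Together with the normalization at $-1$, this bounds $Z_l$ uniformly on compact subsets of $I_a$. Pass to a subsequence on which the weights $p_{l,j}$ in \eqref{EqNorm} converge in $[0,1]$ and the levels $r_{l,j}$ converge in $[-\infty,+\infty]$. If $r_{l,j}\to\pm\infty$, then for complex $t$, small $\delta>0$, and large $l$,
\begin{equation*}
\big|p_{l,j}e^{(t+1)r_{l,j}}\big|\leq e^{-\delta|r_{l,j}|}Z_l(\operatorname{Re}t\pm\delta).
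\end{equation*}
Such terms tend to zero locally uniformly on $\{\operatorname{Re}t\in I_a\}$. Thus, $Z_l$ converges locally uniformly there, with all its derivatives, to a sum $Z$ of $k'\leq k$ distinct exponentials with positive coefficients. It satisfies $Z(-1)=1$ and $Z'(-1)=0$. The corresponding $F$ satisfies $F(\tau)=c_N>0$, so that $k'\geq2$.

On $[t_1(\mu_l),t_N(\mu_l)]$, the function $F_{\mu_l}$ is at least its smallest critical value. If $t_1(\mu_l)$ were unbounded, then $F\geq\min_ic_i>0$ would hold on $(-\infty,\tau)$, whereas $F$ tends to zero at $-\infty$. Hence, along a further subsequence, all the $t_i(\mu_l)$ converge in $I_a$. By Hurwitz's theorem, their limits are zeros of $F'$, each with multiplicity at least the number of times it is listed. Lemma~\ref{LemZeros} then forces $k'=k$ and excludes any further zero. The equality $k'=k$ means that the limiting weights are positive and the limiting levels are finite and distinct. The claim follows.

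If $c\in\mathcal A_N$, consecutive values $c_i$ differ. The $t_i^\star$ are then distinct, and $\mu\in\mathcal U$. Therefore, $\Phi$ is proper. A proper local diffeomorphism from a nonempty manifold to a connected manifold is a covering map, and $I_a\times\mathcal A_N$ is convex. Hence, each connected component of $\mathcal U$ is mapped bijectively onto $I_a\times\mathcal A_N$. It remains to show that there is exactly one component.

\subsection{The Set $\mathcal U$ Is Nonempty and Connected}

Define $\Gamma:\mathcal P\to\R^{N+1}$ by
\begin{equation*}
\Gamma(\mu)=\big(F(-1),F'(-1),\ldots,F^{(N)}(-1)\big).
\end{equation*}
This vector is an invertible linear function of the cumulants of orders $2,\ldots,2k-1$ of the probability measure in \eqref{EqNorm}. If $h$ is in the kernel of $\mathrm d\Gamma$, then $Zh$ has a zero of order at least $2k$ at $-1$. It is also annihilated by $\prod_j(\frac{\mathrm d}{\mathrm dt}-r_j)^2$, so $h\equiv0$. Thus, $\mathrm d\Gamma$ is invertible.

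Let $G$ be the standard normal law if $a=0$, and the unit exponential law shifted to have mean zero if $a=2$. In both cases, the second derivative of $\log\int e^{(t+1)r}\,\mathrm dG(r)$ is $t^{-a}$. Hence, $\Gamma(\mu)=(1,0,\ldots,0)$ if and only if the probability measure in \eqref{EqNorm} has the same moments as $G$ up to order $2k-1$. Exactly one probability measure with $k$ atoms has this property, namely the Gaussian quadrature of $G$ \cite[Section~3.4]{szego}. Denote the corresponding point of $\mathcal P$ by $\mu^\circ$.

By Lemma~\ref{LemZeros}, the zero of $F_{\mu^\circ}'$ at $-1$ has order exactly $N$. The Weierstrass preparation theorem gives, near $(-1,\mu^\circ)$,
\begin{equation}\label{EqPrep}
F_\mu'(t)=U(t,\mu)\Big((t+1)^N+\sum_{i=0}^{N-1}b_i(\mu)(t+1)^i\Big),
\end{equation}
where $U$ and the $b_i$ are real analytic, $U$ has no zero, and $b_i(\mu^\circ)=0$. Let $\Psi(\mu)=(F_\mu(-1),b_0(\mu),\ldots,b_{N-1}(\mu))$. For a tangent vector at $\mu^\circ$ in the kernel of $\mathrm d\Psi$, it holds that $\dot F(-1)=0$ and $\dot F'=\dot U\cdot(t+1)^N$. Such a vector is in the kernel of $\mathrm d\Gamma$, and is zero. Hence, $\Psi$ is a chart near $\mu^\circ$.

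For small $\epsilon>0$, consider the nonempty convex set of all $(v,s_1,\ldots,s_N)$ with
\begin{equation*}
|v-1|<\epsilon,\qquad-1-\epsilon<s_1<\cdots<s_N<-1+\epsilon.
\end{equation*}
Each such tuple determines a point of the chart, at which $F_\mu(-1)=v$ and the polynomial in \eqref{EqPrep} is $\prod_i(t-s_i)$. These points form a nonempty connected subset $\mathcal B$ of $\mathcal U$.

Every component of $\mathcal U$ is mapped onto $I_a\times\mathcal A_N$. It therefore contains a sequence with $\Phi(\mu_l)\to(-1,1,\ldots,1)$. Apply the claim of Appendix~\ref{AppCompact}. The limit $F$ is strictly monotone between consecutive distinct zeros of $F'$, and it equals one at all of them. Hence, all the $t_i^\star$ equal $-1$, and the limit of the subsequence is $\mu^\circ$. For large $l$ in this subsequence, $\mu_l$ lies in the chart, and its $N$ critical points are the roots of the polynomial in \eqref{EqPrep}. Thus, $\mu_l\in\mathcal B$. Every component meets the connected set $\mathcal B$, so there is only one.

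\section{Proof of Lemma~\ref{LemCross}}\label{AppCross}

Along a smooth curve of spectra with $\dot K=h$, differentiating \eqref{EqV} gives
\begin{equation}\label{EqVdot}
\dot V(K'(t))=h''(t)-\frac{K'''(t)}{K''(t)}h'(t)=T_0h(t).
\end{equation}
If $h$ is regarded as a function of $m=K'(t)$, the right-hand side is $V^2\partial_m^2h$.

\subsection{A Parabolic Equation}

For $s\leq0$, let $\mu_s$ have the levels $r_j$ of $\mu$ and the weights $q_je^{sr_j^2}$. Then $\partial_sZ=Z''$, so that $\partial_sK=K''+(K')^2=V+m^2$. By \eqref{EqVdot}, the function $V=V_{\mu_s}(m)$ satisfies, in the interior of its domain,
\begin{equation}\label{EqPDE}
\partial_sV=V^2(\partial_m^2V+2).
\end{equation}
The right-hand side equals $K''''+2(K'')^2-(K''')^2/K''$. This is the variance of $X^2-(K'''/K'')X$, where $X$ is the centered level under the tilted probability measure. Hence, $V_{\mu_s}(m)+m^2$ is convex in $m$.

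Let $\Pi_\mu$ be the piecewise linear interpolant of $r\mapsto r^2$ at the levels of $\mu$. By Jensen's inequality, $\Pi_\mu(m)$ is the minimum of $\sum_jp_jr_j^2$ over probability vectors $p$ with mean $m$. Over the same vectors, the normalized tilt of $\mu_s$ with mean $m$ minimizes
\begin{equation*}
\sum_jp_j\log\frac{p_j}{q_j}+|s|\sum_jp_jr_j^2.
\end{equation*}
The first sum is bounded on the simplex. Therefore, for a constant $C$ depending only on $\mu$, and for $s<0$,
\begin{equation}\label{EqTrop}
0\leq V_{\mu_s}(m)+m^2-\Pi_\mu(m)\leq C/|s|.
\end{equation}
By convexity, the derivatives in $m$ also converge as $s\to-\infty$, uniformly on compact sets that contain no level. The same statements hold for $\nu$.

\subsection{Counting the Zeros}

Assume that the two domains intersect. Since there is no common level, the intersection is an interval $[A,B]$ with $A<B$. List in increasing order the levels of $\mu$ and $\nu$ that lie in $[A,B]$; the list includes $A$ and $B$. Let $L$ be the number of consecutive pairs in this list that contain one level of each spectrum.

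The function $\Pi_\mu-\Pi_\nu$ is negative at the listed levels of $\mu$, positive at those of $\nu$, and affine between consecutive entries. It thus has exactly $L$ zeros. They are simple, and none is a level. By \eqref{EqTrop} and the convergence of derivatives,
\begin{equation*}
w(s,m)=V_{\mu_s}(m)-V_{\nu_s}(m)
\end{equation*}
has exactly $L$ zeros in $[A,B]$ for all $s\leq s_0$, for some $s_0<0$.

At each of $A$ and $B$, exactly one of the two variance functions vanishes. Both are jointly continuous in $(s,m)$ up to the endpoints, because a law on $[u,v]$ with mean $m$ has variance at most $(m-u)(v-m)$. Hence, there is $\delta>0$ such that $w(s,m)\neq0$ whenever $s\in[s_0-1,0]$ and $m\in[A,B]$ is within $\delta$ of $A$ or $B$. On $[s_0-1,0]\times[A+\delta,B-\delta]$, equation \eqref{EqPDE} gives
\begin{equation*}
\partial_sw=V_{\mu_s}^2\,\partial_m^2w+(V_{\mu_s}+V_{\nu_s})(\partial_m^2V_{\nu_s}+2)\,w.
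\end{equation*}

Sturm's theorem \cite{angenent} is used in the following form. Let $w$ be a smooth solution of $\partial_sw=\alpha\,\partial_m^2w+\gamma w$ on a compact rectangle, with $\alpha>0$ and $\gamma$ smooth, and let $w$ have no zero on the two sides where $m$ is constant. Then, after the initial time, the number of zeros of $w(s,\cdot)$ is finite and nonincreasing in $s$. It follows that $V_\mu-V_\nu$ has at most $L$ zeros.

Each of the at most $k-1$ gaps between consecutive levels of $\mu$ contains at most two of the pairs counted by $L$. Thus, $L\leq2k-2$. The smallest and the largest of all the levels of $\mu$ and $\nu$ lie outside $[A,B]$. If $\nu$ has at most $k$ levels, the list therefore has at most $2k-2$ entries, and $L\leq2k-3$.

\section{Proof of Lemma~\ref{LemCompare}}\label{AppCompare}

Let $\nu=\mu_{k,\eta}$, let $[m_0,m_{N+1}]$ be the interval on which $V_\nu\geq\eta$, and let $m_1<\cdots<m_N$ be the critical points of $V_\nu$. Then $V_\nu(m_i)$ equals $\eta$ for even $i$ and one for odd $i$.

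Assume that $\rho\geq\rho_k(\eta)$. Translate the levels of $\mu$ so that $\eta\leq V_\mu\leq1$ on $[m_0,m_{N+1}]$. The difference $w=V_\mu-V_\nu$ satisfies
\begin{equation}\label{EqAlt}
(-1)^iw(m_i)\geq0,\qquad0\leq i\leq N+1.
\end{equation}
Suppose that $w(m)\neq0$ for some $m\in(m_0,m_1)$. Replace $m_0$ by $m$ if $w(m)>0$, and replace $m_1$ by $m$ otherwise. Then \eqref{EqAlt} still holds, and one of its inequalities is strict.

The kernel of $T_0$ in $\mathcal H_\nu$ is spanned by $1$ and $K_\nu'$. Hence, $T_0\mathcal H_\nu$ has dimension $N+1$. By Lemma~\ref{LemZeros}, its nonzero elements have at most $N$ zeros, so its elements can take arbitrary values at any $N+1$ distinct points. By \eqref{EqVdot}, there is a curve of $k$-level spectra through $\nu$ with $\dot V(m_i)=-(-1)^i$ at the other $N+1$ points. A small step along this curve makes all the inequalities in \eqref{EqAlt} strict. A further small translation preserves them and removes any level shared with $\mu$. The difference of the variance functions then has at least $N+1=2k-2$ zeros, which contradicts Lemma~\ref{LemCross}.

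Therefore, $V_\mu=V_\nu$ on an open interval. On it, $K_\mu'$ and $K_\nu'$ solve the same autonomous equation $m'=V_\nu(m)$. Hence, $K_\mu'(t)=K_\nu'(t+b)$ for some $b$, first on an interval and then on $\R$ by analyticity. Thus, $\mu$ is equivalent to a tilt of $\nu$, which also forces $\rho=\rho_k(\eta)$.

\section{Proof of Theorem~\ref{ThmLower}}\label{AppLower}

\subsection{The Discrete Gaussian Family}

Let $\kappa$ and $\Delta=\Delta(\eta)$ be as in \eqref{EqDelta}, and let $\xi=\exp(-\pi\eK(\kappa')/\eK(\kappa))$. Two classical identities for the Jacobi elliptic functions are used \cite[Chapter~XXII]{ww}:
\begin{gather*}
\frac{\mathrm d^2}{\mathrm dx^2}\log\sum_{j\in\mathbb Z}(-1)^j\xi^{j^2}e^{\mathrm i\pi jx/\eK}=\dn^2(x,\kappa)-\frac\eE\eK,\\
\dn(\eK-\mathrm iy,\kappa)=\kappa'\cd(y,\kappa').
\end{gather*}
Setting $x=\eK-\mathrm iy$ with $y=t\sqrt{\eK/\eE}$ yields
\begin{equation}\label{EqTheta}
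\frac{\mathrm d^2}{\mathrm dt^2}\log\sum_{j\in\mathbb Z}\xi^{j^2}e^{tj\Delta}=1-(1-\eta)\cd^2(y,\kappa').
\end{equation}
For $u\in\R$, let $G_{\eta,u}$ be the probability measure with weights proportional to $\xi^{(j-u)^2}$ at the points $j\Delta$. It is the tilt in \eqref{EqTheta} for which $y=2u\eK(\kappa')$. On the real line, $0\leq\cd^2\leq1$. The value is one at even multiples of $\eK(\kappa')$ and zero at odd multiples. Hence, the variance of $G_{\eta,u}$ always lies in $[\eta,1]$. It equals $\eta$ if $u\in\mathbb Z$, and one if $u\in\mathbb Z+\frac12$. In both cases the mean is $u\Delta$, by symmetry.

\subsection{Proof of the First Inequality in \eqref{EqLower}}

Let $\mu=\mu_{k,\eta}$, and suppose that $\rho_k(\eta)>(k-1)\Delta(\eta)$. By continuity, there are $\tilde\eta<\eta$ and $\sigma>1$ such that $\sigma^2\tilde\eta<\eta$ and $(k-1)d<\rho_k(\eta)$, where $d=\sigma\Delta(\tilde\eta)$. Translate the levels of $\mu$ so that $\eta\leq V_\mu\leq1$ on a neighborhood of $[0,(k-1)d]$.

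Multiply the atoms of the measures $G_{\tilde\eta,u}$ by $\sigma$. For $u=i/2$, with $0\leq i\leq2k-2$, the mean is $id/2$. The variance is $\sigma^2\tilde\eta<\eta$ for even $i$, and $\sigma^2>1$ for odd $i$. Now retain only the atoms with $|j|\leq M$, so that these measures become proportional to tilts of one spectrum $\nu$. As $M\to\infty$, the $2k-1$ means and variances converge to the values above.

For large $M$, the function $V_\mu-V_\nu$ thus has the signs $+,-,\ldots,-,+$ at $2k-1$ increasing points. It is also negative at both extreme levels of $\mu$, since these are interior to the domain of $V_\nu$. A small translation of $\nu$ preserves these signs and removes any common level. The difference then has at least $2k$ zeros, which contradicts Lemma~\ref{LemCross}.

\subsection{Proof of the Second Inequality in \eqref{EqLower}}

It suffices to consider large $k$. All implied constants depend only on $\eta$. Let $\tilde\eta=\eta+2/k$, and let $\xi$ now correspond to $\tilde\eta$. It stays in a compact subset of $(0,1)$. Let $\nu$ be the spectrum with weights $\xi^{j^2}$ at the levels $j\Delta(\tilde\eta)$, for $1\leq j\leq k$. Its normalized tilts are the measures $G_{\tilde\eta,u}$ conditioned on these levels.

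Let $R\geq1$ be an integer, and let $u\in[R,k+1-R]$. Every omitted index satisfies $|j-u|\geq R$. The sums
\begin{equation*}
\sum_{j\in\mathbb Z}(j-u)^p\,\xi^{(j-u)^2},\qquad p\in\{0,1,2\},
\end{equation*}
are uniformly bounded, and the omission changes each by $O(\xi^{R^2/2})$. For $p=0$, the sum is at least $\xi^{1/4}$ both before and after the omission. Hence, conditioning changes the mean and the variance by $O(\xi^{R^2/2})$. Choose $R=O(\sqrt{\log k})$ such that both changes are at most $1/k$. Then
\begin{equation*}
\eta+\frac1k\leq V_\nu\leq1+\frac1k
\end{equation*}
on an interval of length at least $(k+1-2R)\Delta(\tilde\eta)-2/k$.

After the levels are divided by $\sqrt{1+1/k}$, the variance function lies in $[\eta,1]$ on the rescaled interval. Lemma~\ref{LemCompare} gives
\begin{equation*}
\rho_k(\eta)\geq\frac{(k+1-2R)\Delta(\tilde\eta)-2/k}{\sqrt{1+1/k}}.
\end{equation*}
Since $\Delta(\tilde\eta)=\Delta(\eta)+O(1/k)$, the right-hand side is $(k-1)\Delta(\eta)-O(\sqrt{\log k})$, as required.

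\end{document}
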